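# The Price of Adaptivity in Parallel Composition for Statistical Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical privacy (SP) protects a database entry against an adversary who knows the distribution of the data but not the data itself. Breutigam and Reischuk answer $m$ queries on the $m$ blocks of a random partition of independent entries. If every query has sampling privacy curve at most $\delta$ at $\varepsilon$, their theorems give $(\varepsilon,\delta)$-SP for the whole sequence, provided that the queries are nonadaptive or the entries are identically distributed.

We study how far this guarantee extends when neither condition holds. For Boolean queries, blocks of equal size and every fixed $\varepsilon>0$, the worst case of the second parameter, over all product distributions and all numbers of entries and queries, is
$$\delta\cdot\exp\Big(\Theta\big(\sqrt{L/\ln L}\,\big)\Big),\qquad L=\ln(1/\delta)\to\infty .$$
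So adaptivity costs more than any power of $L$, but less than any power of $1/\delta$. The lower bound is an explicit attack by deterministic symmetric queries. With answers of $O(L)$ bits, two queries can already raise the second parameter to almost $1/2$.

**Index Terms:** privacy, sampling, composition, adaptivity, lower bounds

## 1. Introduction

Differential privacy (DP) holds for every fixed database. For this reason, queries on disjoint parts of the data cost no more than a single query [3]. Statistical privacy, like noiseless privacy [2], also counts the uncertainty of the adversary as protection. Since answers reduce this uncertainty, composition is more delicate.

Breutigam and Reischuk [1] use a fresh block of a random partition for each query. They measure a single query by its *sampling privacy curve*, which is its privacy curve averaged over the blocks containing the critical entry. If this average is at most $\delta$ for every query, then the composition has parameter $\delta$ for nonadaptive queries [1, Theorem 5.2] and for identically distributed entries [1, Theorem 5.3].

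In the remaining case, as they point out, answers may reveal which entries have already been used. Their bound [1, Theorem 5.4] is then an integral over the entire strategy of the adversary. A curator who checks queries one at a time cannot evaluate it. One would like to replace it by $\delta$, or at least by a function of $\delta$ that does not depend on the number of queries.

We show that the first improvement is impossible, and that the second depends on the length of the answers. For blocks of equal size and $L=\ln(1/\delta)$ we obtain:

- an attack by Boolean queries that multiplies $\delta$ by $\exp(\Omega(\sqrt{L/\ln L}))$, for every fixed $\varepsilon>0$;
- a matching upper bound for any number of adaptive Boolean queries and any product distribution;
- upper bounds for queries with $d$ possible answers, and an example in which answers of $O(L)$ bits leave essentially no guarantee, for fixed $\varepsilon>0$ and fixed $m$.

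The rate has a simple origin. An event of probability $\delta$ can prescribe about $L/\ln m$ members of the last block. Prescribing about $m$ of them has a noticeable effect on one earlier answer. The attacker thus gains about $\min\{m,\ L/(m\ln m)\}$ useful bits, which is largest for $m\approx\sqrt{L/\ln L}$. Most of the work lies in proving that no strategy does better, however many queries it uses.

Section 2 fixes the model. Section 3 proves entropy inequalities for random partitions, and Section 4 uses them to limit what earlier answers say about the next block. Section 5 contains the composition bounds. Section 6 gives examples outside the assumptions of the main theorem.

### 1.1. Related Results

Bhaskar et al. [2] compose noiseless queries by refreshing part of the data between them. Bai et al. [4] show that distribution-based guarantees can collapse when the same data is queried repeatedly. In our examples every entry is read only once. Amplification by shuffling [5] and by random allocation [6] permit adaptivity, but start from guarantees that hold for every input. The sampling privacy curve is only an average.

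The best explicit bound we know for our setting comes from applying the description length argument of Dwork et al. [7] to the integral in [1]. It gives $d^m\delta$, which is vacuous once $m\ge\log_d(1/\delta)$. Esposito et al. [8] refine such arguments using maximal leakage and related measures, which must then be bounded for the mechanism at hand. Blanc [9] bounds the mutual information revealed by queries with few answers on fresh subsamples of an iid sample. On its own, a mutual information bound $I$ controls events of probability $\delta$ only up to $(I+\ln2)/L$. For blocks of size one, our prediction problem resembles card guessing with partial feedback [10].

Our proofs adapt several known techniques. Lemma 3.3 is an asymmetric relative of the Brascamp–Lieb inequalities for permutations [11], [12]. Lemma 4.1 is a rectangular version of Bregman's inequality [13], proved by Radhakrishnan's entropy method [14]. Lemma 4.2 bounds a penalized Shtarkov sum [15] by the regularized leader argument from online learning [16].

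## 2. Databases, Queries and Privacy Curves

We use the model of [1]. A database $\mathcal D$ consists of independent entries $I_1,\dots,I_n$. Their distributions may differ, but have a common support $W$. Fixing $I_j=v$ gives the database $\mathcal D_{j,v}$. Except in Example 2 we assume $n=ms$, where $s$ is the block size. A *query* is a symmetric function $F:W^s\to A$ with $|A|=d\ge2$, which may use fresh random coins. It is *Boolean* if $d=2$.

**Definition 2.1 (Statistical Privacy).** The *privacy curve* of a mechanism $\mathcal M$ for entry $j$ is
$$\hat\Delta^{\mathcal M}_j(\varepsilon)=\sup_{v,w\in W}\ \max_E\ \Big(\Pr[\mathcal M(\mathcal D_{j,v})\in E]-e^\varepsilon\Pr[\mathcal M(\mathcal D_{j,w})\in E]\Big).$$
The mechanism achieves $(\varepsilon,\delta)$-SP for $j$ if this value is at most $\delta$.

Let $\mathcal B$ be the set of $s$-subsets of $[n]$, and let $u$ be the uniform distribution on $\mathcal B$. We write $\nu(h)$ for the expectation of a function $h$ under a distribution $\nu$.

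**Definition 2.2 (Sampling Privacy Curve).** Fix $j$ and $\varepsilon$. For $T\in\mathcal B$, let $g_F(T)\in[0,1]$ be the privacy curve of the mechanism that applies $F$ to the entries in $T$. It vanishes if $j\notin T$. The *sampling privacy curve* of $F$ is
$$\mathrm{SPC}^F_j(\varepsilon)=\mathbb E_{T\sim u}[\,g_F(T)\mid j\in T\,]=m\cdot u(g_F).$$

**Definition 2.3 (Admissible Composition).** An *adaptive composition* assigns a query $F[a]$ to each sequence $a$ of fewer than $m$ answers. The curator secretly draws a uniform ordered partition $(T_1,\dots,T_m)$ of $[n]$ into blocks of size $s$. After answers $a\in A^k$, the query $F[a]$ is answered on $T_{k+1}$. The composition is *$(\varepsilon,\delta)$-admissible for $j$* if $\mathrm{SPC}_j^{F[a]}(\varepsilon)\le\delta$ for all $a$.

Let $\delta^*(\varepsilon,\delta)$ be the supremum of $\hat\Delta_j(\varepsilon)$ over all $m$, $s$, $\mathcal D$, $j$ and all compositions of Boolean queries that are $(\varepsilon,\delta)$-admissible for $j$.

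By convexity, randomized strategies give nothing more. Throughout, $0<\delta<1$ and $L=\ln(1/\delta)$. We use the chain rule, joint convexity and data processing for relative entropy, as well as the variational inequality
$$q(h)\le \mathrm{KL}(q\,\|\,p)+\ln p(e^h). \tag{1}$$

## 3. Partitions and Entropy

This section shows that a rare event in one block has little effect on the other blocks. For random disjoint sets of given sizes with an arbitrary joint law, $D(\cdot)$ and $D(\cdot\mid\cdot)$ denote relative entropy and conditional relative entropy with respect to the uniform joint law.

**Lemma 3.1.** *Let $S$ be a random $r$-subset of a finite set $V$, where $0<\alpha=r/|V|\le1/2$, and let $x_i=\Pr[i\in S]$. Then*
$$\sum_{i\in V}(x_i-\alpha)^2\le\frac{2D(S)}{\ln(1/\alpha)}.$$

*Proof.* Put $\Lambda=\ln(1/\alpha)$. The Kearns–Saul inequality [17], [18] states that for all real $h$
$$\ln(1-\alpha+\alpha e^h)\le\alpha h+\frac{1-2\alpha}{4\ln((1-\alpha)/\alpha)}\,h^2 ,$$
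where the last coefficient is $1/8$ for $\alpha=1/2$. This coefficient is at most $1/(4\Lambda)$, because $-\ln(1-\alpha)\le2\alpha\ln2\le2\alpha\Lambda$.

For a uniform $r$-subset $S'$ and numbers $h_i\ge0$ we have
$$\mathbb E\exp\Big(\sum_{i\in S'}h_i\Big)\le\prod_i(1-\alpha+\alpha e^{h_i}).$$
To see this, expand $\prod_i\big(1+(e^{h_i}-1)\mathbf 1[i\in S']\big)$ and use $\Pr[J\subseteq S']\le\alpha^{|J|}$. Passing to the complement of $S'$ gives the same bound when all $h_i\le0$. In both cases (1) yields
$$D(S)\ge\sum_i\Big(h_i(x_i-\alpha)-\frac{h_i^2}{4\Lambda}\Big).$$
Apply this with $h_i=2\Lambda\max\{x_i-\alpha,0\}$ and with $h_i=2\Lambda\min\{x_i-\alpha,0\}$, and add. ∎

**Lemma 3.2.** *Let $S,T$ be random disjoint subsets, of sizes $r$ and $s$, of a set of size $\bar n>s$. Suppose $r\le\alpha(\bar n-s)$ with $0<\alpha\le1/2$. Then*
$$D(T)\le2D(T\mid S)+\frac{8s}{(\bar n-s)\ln(1/\alpha)}\,D(S,T).$$

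*Proof.* The case $r=0$ is trivial. List $T$ in uniformly random order $t_1,\dots,t_s$, which changes none of the relative entropies.

Condition on $t_{<\ell}$, and let $V$ be the set of remaining elements. Let $q$ be the conditional law of $t_\ell$, let $U$ be uniform on $V$, and put $x_i=\Pr[i\in S\mid t_{<\ell}]$. Averaging the uniform distribution on $V\setminus S$ over $S$ gives the distribution $\bar q_i=(1-x_i)/(|V|-r)$. By (1),
$$\mathrm{KL}(q\|U)=\mathrm{KL}(q\|\bar q)+q\big(\ln(\bar q/U)\big)\le2\,\mathrm{KL}(q\|\bar q)+\ln\Big(|V|\sum_i\bar q_i^{\,2}\Big).$$
The last term is at most
$$|V|\sum_i\Big(\bar q_i-\frac1{|V|}\Big)^2=\frac{|V|}{(|V|-r)^2}\sum_i\Big(x_i-\frac r{|V|}\Big)^2\le\frac4{\bar n-s}\sum_i\Big(x_i-\frac r{|V|}\Big)^2 .$$
Bound $\mathrm{KL}(q\|\bar q)$ by joint convexity and the last sum by Lemma 3.1. Averaging over $t_{<\ell}$ gives
$$D(t_\ell\mid t_{<\ell})\le2D(t_\ell\mid S,t_{<\ell})+\frac{8\,D(S\mid t_{<\ell})}{(\bar n-s)\ln(1/\alpha)} .$$
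Since $D(S\mid t_{<\ell})\le D(S,T)$, summing over $\ell$ proves the claim. ∎

**Lemma 3.3.** *Let $N=m-1\ge3$ and $p\ge52$, and put $\eta=8/(p\ln N)$. Let $g:\mathcal B\to[0,1]$ and $f:\mathcal B\to(0,\infty)$ with $u(f)=1$. Then a uniform partition satisfies*
$$\mathbb E\Big[g(T_m)\prod_{i=1}^Nf(T_i)^{1/p}\Big]\le u(g)^{1-\eta}.$$

*Proof.* Call the left side $Z$ and assume $Z>0$. Give the partition the law $Q$ proportional to the integrand. This law is symmetric in $T_1,\dots,T_N$. Put
$$S=T_m,\qquad D_0=D(S),\qquad D_1=D(T_1,\dots,T_N\mid S).$$

For $k\le\lceil N/2\rceil$, apply Lemma 3.2 conditionally on $S$ to the sets $T_1\cup\dots\cup T_{k-1}$ and $T_k$, with $\bar n=Ns$ and $\alpha=1/2$. With convexity and data processing this gives
$$D(T_k\mid S)\le2D(T_k\mid S,T_1,\dots,T_{k-1})+\frac{8D_1}{(N-1)\ln2}.$$
Average over these $k$. By symmetry and the chain rule,
$$N\,D(T_1\mid S)\le(4+12/\ln2)\,D_1\le22D_1 .$$
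Now apply Lemma 3.2 to $S$ and $T_1$, with $\bar n=ms$ and $\alpha=1/N$:
$$N\,D(T_1)\le44D_1+\frac{8(D_0+D_1)}{\ln N}\le52D_1+\frac{8D_0}{\ln N}. \tag{2}$$

By the definition of $Q$,
$$\ln Z=\mathbb E_Q\ln g(S)+\frac Np\,\mathbb E_Q\ln f(T_1)-D_0-D_1 .$$
Since $\ln g\le(1-\eta)\ln g$, inequality (1) bounds the first term by $(1-\eta)(D_0+\ln u(g))$. By (1) and (2), the second term is at most $\frac Np D(T_1)\le D_1+\eta D_0$. Hence $\ln Z\le(1-\eta)\ln u(g)$. ∎

## 4. Handling Knowledge from Earlier Answers

Fix an adaptive composition. For $a\in A^k$ and $t\le k$, let $\varphi^a_t(T)$ be the probability that $F[a_1,\dots,a_{t-1}]$ returns $a_t$ on the entries in $T$. The entries are independent and the blocks are disjoint. So, given the partition, the first $k$ answers equal $a$ with probability
$$\prod_{t=1}^k\varphi^a_t(T_t). \tag{3}$$
We will average (3) over the order of the blocks and bound the result by a product to which Lemma 3.3 applies. The first step compares drawing blocks without and with replacement.

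**Lemma 4.1.** *Let $1\le k<N$, $\rho=1-k/N$ and $\Gamma=5+\ln(1/\rho)$. Let $M\in[0,1]^{k\times N}$ have row sums $R_1,\dots,R_k$. Then a uniform injection $\sigma:[k]\to[N]$ satisfies*
$$\mathbb E\prod_{t=1}^kM_{t\sigma(t)}\le2e\rho\prod_{t=1}^k\Big(\frac{R_t}N+\frac\Gamma k\Big).$$

The factor $\rho$ in front is what will allow Boolean queries to use all blocks.

*Proof.* For $k=1$ the claim is clear, since $\rho\ge1/2$. Let $k\ge2$, and assume that $Y=\sum_\sigma\prod_tM_{t\sigma(t)}$ is positive. Draw $\sigma$ with probability proportional to its term in $Y$. Put $\pi_{ti}=\Pr[\sigma(t)=i]$ and $y_i=\sum_t\pi_{ti}\in[0,1]$. The $y_i$ have average $y=k/N$.

With $H$ denoting entropy, $\ln Y=H(\sigma)+\sum_t\mathbb E\ln M_{t\sigma(t)}$. Averaging the chain rule over all orders of the rows gives
$$\ln Y=\frac1k\sum_{\ell=0}^{k-1}\sum_{t=1}^k\Big(\mathbb E_J\,H\big(\sigma(t)\mid\sigma|_J\big)+\mathbb E\ln M_{t\sigma(t)}\Big), \tag{4}$$
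where $J$ is a uniform $\ell$-subset of $[k]\setminus\{t\}$.

Fix $\ell$ and define
$$\theta=\frac\ell{k-1},\qquad x_\ell=1-\theta y\in[\rho,1],\qquad b_\ell=\frac{e^{\rho/x_\ell}}{x_\ell},\qquad \frac1{z_i}=\max\Big\{1-\theta y_i,\ \frac1{b_\ell}\Big\}.$$
Column $i$ lies outside $\sigma(J)$ with probability $1-\theta y_i+\theta\pi_{ti}$. By the inequalities of Gibbs and Jensen, the bracket in (4) is at most
$$\mathbb E\ln\sum_{i\notin\sigma(J)}M_{ti}z_i-\mathbb E\ln z_{\sigma(t)}\ \le\ \ln(R_t+b_\ell)+\sum_i\pi_{ti}\ln\frac1{z_i}. \tag{5}$$

The function $\xi\mapsto\xi\ln(1-\theta\xi)$ is concave on $[0,1]$. It therefore lies below its tangent at $y$, which is
$$\xi\ \mapsto\ \xi\ln x_\ell-\theta y(\xi-y)/x_\ell .$$
The function $\xi\ln(1/b_\ell)=\xi\ln x_\ell-\xi\rho/x_\ell$ lies below the same line, because $\xi-y\le\xi\rho$. Summing over $\xi=y_1,\dots,y_N$ gives $\sum_iy_i\ln(1/z_i)\le k\ln x_\ell$. With $\gamma=\frac1k\sum_\ell b_\ell$, it follows from (4), (5) and concavity of the logarithm that
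$$Y\le\prod_t(R_t+\gamma)\ \prod_\ell x_\ell .$$

The number of injections is $N^k\prod_\ell(1-\ell/N)$. Since $x_\ell=1-(\ell+\theta)/N$ and $\theta\ge\ell/N$,
$$\frac{x_\ell}{1-\ell/N}=1-\frac\theta{N-\ell}\le\exp\Big(\frac1N-\frac1{N-\ell}\Big).$$
The product of these ratios is at most $e(N-k+1)/(N+1)\le2e\rho$.

It remains to bound $\gamma$. We have $b_\ell\le\psi(x_\ell)$ for the decreasing function $\psi(x)=1/x+2\rho/x^2$. The points $x_\ell$ run from $1$ to $\rho$ in steps of $y/(k-1)\ge1/N$. As $N\rho\ge1$,
$$\frac{k\gamma}N\le\frac{\psi(\rho)}N+\int_\rho^1\psi(x)\,dx\le3+\ln\frac1\rho+2=\Gamma.\qquad∎$$

The second step attaches one density to each answer sequence, at a small total cost.

**Lemma 4.2.** *Let $\beta,\lambda>0$. For $a\in A^k$ there are numbers $c_a>0$ and functions $f_a:\mathcal B\to(0,\infty)$ with $u(f_a)=1$ such that*
$$\sum_{a\in A^k}c_a\le(1+d\beta+d/\lambda)^k$$
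*and, for every distribution $\nu$ on $\mathcal B$,*
$$\prod_{t=1}^k\big(\nu(\varphi^a_t)+\beta\big)\le c_a\exp\big(\lambda\,\nu(\ln f_a)\big).$$

*Proof.* Define
$$\Psi_a(\nu)=\sum_t\ln\big(\nu(\varphi_t^a)+\beta\big),\qquad \ln c_a=\max_\nu\big(\Psi_a(\nu)-\lambda\,\mathrm{KL}(\nu\|u)\big).$$
The function $\Psi_a$ is concave with bounded gradient, so the maximizer $\nu_a$ has full support. Put $f_a=\nu_a/u$. By optimality, the gradient of $\Psi_a$ at $\nu_a$ equals $\lambda\ln f_a$ up to an additive constant. Concavity now gives the second claim:
$$\Psi_a(\nu)\le\Psi_a(\nu_a)+\lambda\big(\nu(\ln f_a)-\nu_a(\ln f_a)\big)=\ln c_a+\lambda\,\nu(\ln f_a). \tag{6}$$

Let $\varphi_b(T)$ be the probability that $F[a]$ returns $b$ on $T$. Subtracting $\lambda\,\mathrm{KL}(\nu\|u)$ from (6) shows that the extended sequence $ab$ satisfies
$$c_{ab}\le c_a\max_\nu\ \big(\nu(\varphi_b)+\beta\big)\,e^{-\lambda\mathrm{KL}(\nu\|\nu_a)} .$$
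Write $x=\nu(\varphi_b)$, $\alpha=\nu_a(\varphi_b)$, $x^*=\alpha+1/\lambda$ and $\tau=1/(\lambda x^*)$. Then $\alpha(e^\tau-1)\le1/\lambda$. This is trivial for $\alpha=0$, and otherwise follows from $e^\tau-1\le\tau/(1-\tau)$. Inequality (1) with $h=\tau\varphi_b$ gives
$$\lambda\,\mathrm{KL}(\nu\|\nu_a)\ge\lambda\tau x-\lambda\alpha(e^\tau-1)\ge x/x^*-1 .$$
Since $xe^{1-x/x^*}\le x^*$, we obtain
$$c_{ab}\le c_a\big(\nu_a(\varphi_b)+1/\lambda+\beta\big).$$
Sum over $b$, using $\sum_b\varphi_b=1$. The empty sequence has $c=1$, so the first claim follows by induction. ∎

Together with Lemma 3.3, these two steps bound the chance of predicting a rare property of the next block. For $m\ge4$ put
$$B=\delta\cdot\exp\Big(60d+6\sqrt{dL/\ln(m-1)}\Big). \tag{7}$$

**Theorem 4.1.** *Let $m\ge4$ and $0\le k<m$. For each $a\in A^k$, let $g_a:\mathcal B\to[0,1]$ satisfy $u(g_a)\le\delta/m$. If $\mathbf a$ denotes the first $k$ answers of any adaptive composition, then*
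$$\mathbb E\,g_{\mathbf a}(T_{k+1})\le\frac Bm\Big(\frac m{m-k}\Big)^{d-1}.$$

*Proof.* The case $k=0$ is trivial. The unqueried blocks are exchangeable, so we may replace $T_{k+1}$ by $T_m$. Put $N=m-1$, and first let $1\le k<N$. Take $\rho,\Gamma$ from Lemma 4.1 and set
$$p=52+3\sqrt{L/(d\ln N)}.$$

Condition on $T_m$ and on the unordered family $\{T_1,\dots,T_N\}$. Let $\nu$ be the uniform distribution on this family. Then $(T_1,\dots,T_k)$ is a uniform injection into the family. Apply Lemma 4.1 to (3), and then Lemma 4.2 with $\beta=\Gamma/k$ and $\lambda=N/p$. The conditional probability of $\mathbf a=a$ is at most
$$2e\rho\prod_t\big(\nu(\varphi_t^a)+\Gamma/k\big)\le2e\rho\,c_a\prod_{i=1}^Nf_a(T_i)^{1/p}.$$
Here $c_a$ and $f_a$ do not depend on the partition, and
$$\sum_ac_a\le e^{d\Gamma+dp}=e^{5d+dp}\rho^{-d}.$$
Multiply by $g_a(T_m)$, take expectations, use Lemma 3.3 and sum over $a$:
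$$\mathbb E\,g_{\mathbf a}(T_m)\le\frac\delta m\,\rho^{1-d}\cdot2e\cdot\exp\Big(5d+dp+\frac{8(L+\ln m)}{p\ln N}\Big).$$
We have $8\ln m/(p\ln N)<0.2$ and $2e^{1.2}<e^2\le e^d$. By the choice of $p$,
$$\mathbb E\,g_{\mathbf a}(T_m)\le\frac\delta m\,\rho^{1-d}\exp\Big(58d+6\sqrt{dL/\ln N}\Big). \tag{8}$$
The claim follows from $\rho\ge(m-k)/(2m)$ and $2^{d-1}\le e^d$.

For $k=N$, let $\mathbf a'$ be the first $N-1$ answers, so that $g_{\mathbf a}\le\sum_{b\in A}g_{\mathbf a'b}$. Apply (8) with $\rho=1/N$ to each of the $d$ terms, and use $d\le e^d$. ∎

## 5. Composition

### 5.1. Upper Bounds

The starting point is [1, Lemma 5.2]. We include its short proof in our notation.

**Lemma 5.1.** *Let $\mathbf a_k$ denote the first $k$ answers of an adaptive composition. Then*
$$\hat\Delta_j(\varepsilon)\le\sum_{k=0}^{m-1}\mathbb E\,g_{F[\mathbf a_k]}(T_{k+1}).$$

*Proof.* Fix a partition with $j\in T_{k+1}$. The first $k$ answers do not depend on $I_j$. The answers after step $k+1$ arise from the preceding ones by a random map that does not depend on $I_j$ either. So for this partition the privacy curve is at most the expectation of $g_{F[\mathbf a_k]}(T_{k+1})$. Now average over partitions, using convexity. ∎

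For an admissible composition, the $k$-th term is at most $\sum_{a\in A^k}u(g_{F[a]})\le d^k\delta/m$. This gives the description length bound
$$\hat\Delta_j(\varepsilon)\le d^m\delta. \tag{9}$$
Theorem 4.1 removes the exponential dependence on $m$.

**Theorem 5.1.** *Let $\varepsilon\ge0$. Consider a composition of queries with $d$ answers on $m\ge4$ blocks of equal size that is $(\varepsilon,\delta)$-admissible for $j$. Let $B$ be as in (7).*

1. *If $d=2$, then $\hat\Delta_j(\varepsilon)\le(1+L)B$.*
2. *If $d\ge3$, then $\hat\Delta_j(\varepsilon)\le2\min\{m^{d-2}B,\ B^{1/(d-1)}\}$.*
3. *If the composition stops after at most $(1-\rho)m$ queries, where $\rho>0$, then $\hat\Delta_j(\varepsilon)\le\rho^{1-d}B$.*

*Proof.* Each term in Lemma 5.1 is at most $\Pr[j\in T_{k+1}]=1/m$. Theorem 4.1 with $r=m-k$ therefore gives
$$\hat\Delta_j(\varepsilon)\le\frac1m\sum_{r=1}^m\min\{1,B(m/r)^{d-1}\}\le\int_0^1\min\{1,Bx^{1-d}\}\,dx .$$
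We may assume $B<1$. For $d=2$, the integral equals $B(1+\ln(1/B))\le B(1+L)$. For $d\ge3$, the integral is at most $2B^{1/(d-1)}$, and the middle expression is at most $m^{d-2}B\sum_rr^{-2}$. In the third case only terms with $r\ge\rho m$ occur. ∎

### 5.2. Lower Bounds

Our constructions give each entry a *label*. Most labels are described as fixed. To obtain a common support, replace each label by a uniformly random one with a small probability $\xi>0$. All spaces are finite, so all privacy curves are continuous in $\xi$, and strict inequalities survive for small $\xi$. We therefore calculate with $\xi=0$.

**Lemma 5.2.** *Let $\varepsilon>0$, and let $K\ge3$ be odd with $(K+1)/(K-1)\le e^\varepsilon$. Let $\delta$ be sufficiently small and $m=\lfloor\sqrt{L/\ln L}\rfloor$. There are a database and a composition of $m$ deterministic Boolean queries on equal blocks, $(\varepsilon,\delta)$-admissible for every entry, such that some entry $j$ has*
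$$\hat\Delta_j(\varepsilon)>\delta\,m^{-5}\Big(1+\frac1{2K}\Big)^{m-1}.$$

*Proof.* Put $q=\lceil L/\ln m\rceil+3=(2+o(1))m^2$. For small $\delta$ we have $m(m-1)\le q$ and $q+1<m^3$. Hence
$$(q+1)m^{-q}<\delta\qquad\text{and}\qquad m^{-q-1}\ge\delta m^{-5}. \tag{10}$$

*The database.* Take pairwise disjoint sets of labels: $C_k^0$ and $C_k^1$ of size $m$ for $1\le k<m$, and $C$ of size $q-m(m-1)$. Each of these labels is carried by exactly one entry. A further entry $j$ carries the label $\star$ or is blank, with probability $1/2$ each. All other entries are blank. In addition, every entry contains an independent uniform *pad* in $\mathbb Z_K$. The block size $s$ will be large.

*The queries.* For $k<m$, query $k$ tests whether a label from $C_k^0$ occurs in its block. It flips the result if the sum of the pads modulo $K$ lies in $\{1,\dots,(K-1)/2\}$. This is randomized response [19] with coins taken from the data.

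After answers $a\in\{0,1\}^{m-1}$, the last query returns $1$ exactly if its block contains $\star$ and all $q$ labels of
$$C(a)=C\cup C_1^{a_1}\cup\dots\cup C_{m-1}^{a_{m-1}}.$$

*Admissibility.* Fix any entry of a block to any value. The sum of the pads is still uniform. So each outcome of a query $k<m$ has probability between $(1-1/K)/2$ and $(1+1/K)/2$. The sampling privacy curve of this query at $\varepsilon$ is thus $0$.

For fixed $a$, the last query returns $0$ unless the other $s-1$ entries of the block carry at least $q$ of the $q+1$ required labels. Each label has only one possible carrier, and $(s-1)/(n-1)\le1/m$. So the sampling privacy curve is at most $(q+1)m^{-q}<\delta$.

*The attack.* If $j$ is blank, the last answer is never $1$. Suppose that $j$ carries $\star$. As $s\to\infty$, the blocks of the finitely many labelled entries become independent and uniform. We compute in this limit.

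Fix $a$. With probability $m^{-q-1}$, the entry $j$ and all carriers of $C(a)$ lie in $T_m$. Given this event, the first $m-1$ answers are independent.

- If $a_k=0$, then all carriers of $C_k^0$ lie in $T_m$. So answer $k$ equals $0$ with probability $(1+1/K)/2$.
- If $a_k=1$, then the carriers of $C_k^0$ are unconstrained. At least one lies in $T_k$ with probability $h=1-(1-1/m)^m>1/2$. So answer $k$ equals $1$ with probability $(1-1/K)/2+h/K$.

These two probabilities add up to $1+h/K$. Summing over $a$, the probability that the last answer is $1$ tends to
$$m^{-q-1}(1+h/K)^{m-1}.$$
By (10), this exceeds the claimed bound, so a large enough $s$ proves the lemma. ∎

For $\xi=0$ the distinguishing event is impossible when $j$ is blank. Hence the same lower bound can be reached for $\hat\Delta_j(\varepsilon')$ with any prescribed $\varepsilon'\ge\varepsilon$. Increasing the first privacy parameter does not repair the loss.

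Combining the two directions gives the main result.

**Theorem 5.2 (Price of Adaptivity).** *Fix $\varepsilon>0$, and let $K$ be as in Lemma 5.2. For Boolean queries on blocks of equal size, as $\delta\to0$,*
$$\Big(\ln\Big(1+\frac1{2K}\Big)-o(1)\Big)\sqrt{\frac L{\ln L}}\ \le\ \ln\frac{\delta^*(\varepsilon,\delta)}\delta\ \le\ (12+o(1))\sqrt{\frac L{\ln L}} .$$
*The upper bound holds uniformly for all $\varepsilon\ge0$.*

*Proof.* The lower bound is Lemma 5.2. For the upper bound, use (9) if $m\le\sqrt{L/\ln L}$. Otherwise $\ln(m-1)\ge(1/2-o(1))\ln L$, and the first part of Theorem 5.1 gives the claim. ∎

## 6. Further Examples

We now vary the three assumptions of Theorem 5.2: short answers, equal blocks and $\varepsilon>0$. Each example is admissible for every entry, and a common support is obtained as in Section 5.2.

**Example 1 (long answers).** *For fixed $\varepsilon>0$ and $m\ge2$, there are $(\varepsilon,\delta)$-admissible compositions with $\delta=e^{-\Theta(n)}$, answers of $O(L)$ bits and $\hat\Delta_j(\varepsilon)\ge1-1/m-o(1)$ as $n\to\infty$.*

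Choose an odd $K\ge3$ with $((K+1)/(K-1))^2\le e^\varepsilon$. Entry $i\ne j$ carries label $i$, and entry $j$ carries $\star$ or is blank. Pads are uniform in $\mathbb Z_K^{n-1}$.

For each label $i$, the first query reports a sign $a_i$, equal to $+1$ if the label occurs and $-1$ otherwise. Each sign is flipped as in Lemma 5.2, using its own pad coordinate. Changing one entry changes at most two true signs. So the sampling privacy curve at $\varepsilon$ is $0$.

Let $\bar a$ be the mean of the reported signs. Give label $i$ the score $a_i-\bar a$, and give $\star$ and blank the score $0$. Every later query returns $1$ exactly if its block contains $\star$ and has total score at most $-s/(mK)$. For fixed $a$, the scores lie in $[-2,2]$ and sum to zero. Hoeffding's inequality for sampling without replacement [20] therefore bounds the sampling privacy curve by $\exp(-\Omega(s/(mK)^2))$.

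In the actual run, $\bar a\to(2/m-1)/K$ in probability, while the mean sign in each later block tends to $-1/K$. So with probability tending to $1$, every later block has score $-(2+o(1))s/(mK)$. The label $\star$ is then detected whenever $j\notin T_1$, and it is never reported falsely.

This is asymptotically the worst possible, since Lemma 5.1 gives $\hat\Delta_j(\varepsilon)\le1-1/m+\delta/m$.

**Example 2 (unequal blocks).** *For fixed $\varepsilon>0$, Boolean queries on unequal blocks can multiply $\delta$ by $\exp(\Omega(\sqrt L))$.* Here each sampling privacy curve refers to the size of the block on which the query is asked.

Repeat the construction of Lemma 5.2 with $m=\lfloor\sqrt L\rfloor$ and $q=\lceil\log_2(L^2/\delta)\rceil$. Let the last block hold half of the entries, and let the other blocks have equal size. The last query has sampling privacy curve at most $(q+1)2^{-q}<\delta$. Now $h=1-(1-\frac1{2(m-1)})^m\ge1-e^{-1/2}$, and the attack succeeds with limiting probability
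$$2^{-q-1}(1+h/K)^{m-1}\ge\frac\delta{4L^2}\,(1+h/K)^{m-1}.$$
So the assumption of equal blocks cannot be dropped from Theorem 5.2.

**Example 3 (majority queries and $\varepsilon=0$).** *As $\delta\to0$, we have $\delta^*(0,\delta)\ge\delta\exp(\Omega(L^{1/3}))$.*

Let $m=\lfloor L^{1/3}\rfloor$, and let $s$ be a multiple of $2^{m-1}$. Each entry carries a vector in $\{\pm1\}^{m-1}$, with all vectors equally frequent. Entry $j$ also carries $\star$ with probability $1/2$.

Let $Z_{t,k}$ be the sum of coordinate $k$ over $T_t$, divided by $\sqrt{s(1-1/m)}$. As $s\to\infty$, these variables become jointly normal with mean $0$ and variance $1$, by the central limit theorem for sampling without replacement. They are independent across coordinates and have correlation $-1/(m-1)$ across blocks. Fixing the block and the value of one entry does not change this limit.

For $k<m$, query $k$ returns the majority $a_k$ of coordinate $k$. Its sampling privacy curve at $0$ tends to $0$. Let $\Phi$ be the standard normal distribution function, and choose $z$ with $\Phi(-z)^{m-1}=\delta/2$. Since $\Phi(-m)^{m-1}=\delta^{1/2+o(1)}$, we have $z\ge m$ for small $\delta$. The last query returns $1$ exactly if $\star$ occurs and $a_kZ_{m,k}\le-z$ for all $k$. Its sampling privacy curve is below $\delta$ for large $s$.

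Given any value of $Z_{m,k}$ with $a_kZ_{m,k}\le-z$, the variable $a_kZ_{k,k}$ is normal with mean at least $1$ and variance at most $1$. So it is positive with probability at least $\Phi(1)>0.8$. Summing over $a$, the last answer is $1$ with limiting probability greater than $\frac\delta{2m}\,1.6^{m-1}$ if $j$ carries $\star$. Otherwise it is never $1$.

## 7. Conclusion

Lossless parallel composition for SP does not extend to adaptive queries on non-identically distributed entries. For Boolean queries on equal blocks and fixed $\varepsilon>0$, the worst-case loss in $\delta$ is $\exp(\Theta(\sqrt{L/\ln L}))$. Checking each query separately therefore guarantees $\delta^{1-o(1)}$, however many queries are asked. For long answers, the same check guarantees almost nothing. These results are asymptotic, and the constants in (7) are too large for numerical privacy accounting.

Three questions remain open. For $\varepsilon=0$, the logarithm of the loss lies between the orders $L^{1/3}$ and $\sqrt{L/\ln L}$. For unequal blocks we have only a lower bound. For fixed $d\ge3$, inequality (9) and Theorem 5.1 give an upper bound of the Boolean order when a constant fraction of the blocks stays unqueried, and we do not know whether this reserve is needed.
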